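# SIGNAL ENSEMBLES WHOSE OPTIMUM CRITERIA ARE THE SAME AT TWO ENERGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random signal in a finite-dimensional space is to be detected in white Gaussian noise. We ask when multiplying the signal by one given gain $b>1$ leaves the optimum criteria unchanged at every false alarm probability. For ensembles of bounded energy, this forces the criterion boundaries to be planes, cylinders or spheres.

Without the bound on energy the conclusion fails. For all sufficiently large $b$, any finite ensemble of nonzero signals acquires the property when suitable signals, of total probability exponentially small in $b^2$, are added to it. The common boundaries can therefore approximate the surface of any convex body. If the given signals have equal and sufficiently large energy, every $b>2$ will serve. For $M\ge2$ equally likely orthogonal signals with $2E/N_0=d$, the least probability that must be added lies between $\exp(-b^2d/8-O(b))$ and $O(\exp(-b^2d/12))$ as $b\to\infty$. Finally, for every $b>2$ and every dimension at least two, there is an example with no algebraic criterion boundary.

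## 1. CONCEPTS AND RESULTS

### 1.1 Introduction

A receiver that is optimum for one signal energy is usually not optimum for another. Peterson and Birdsall (Ref. 1, Appendix C) noted three exceptions: the signal known exactly, the signal known except for phase, and the white Gaussian signal. Their criterion boundaries are planes, cylinders and spheres. For their remaining ensembles, which have more complicated boundaries, they predicted without proof that a change of energy would change the criteria. This report examines how far that prediction holds.

Two lines of later work bear on the question. In statistics and detection theory, monotone likelihood ratio and invariance give sufficient conditions for a test to be best at all energies (Refs. 2, 3), and particular detectors have been shown not to be (Ref. 4). In the theory of heat flow, conditions on a level surface are known to force spherical symmetry, but they are imposed at all times or at infinitely many (Refs. 5, 6). Here, as in the original notion of $k$-equivalence, just two signal distributions are compared. We know of no earlier classification or general construction for this problem.

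### 1.2 Equivalence at Two Energies

The receiver input $x$ is a point of $\mathbb R^n$, and the noise is standard normal. In these units a signal $s$ of energy $E$ has $|s|^2=2E/N_0$. An *ensemble* is a probability measure $P$ on $\mathbb R^n$ that is not concentrated at the origin. When the signal is multiplied by a gain $b>0$, the likelihood ratio is

$$\ell_b(x)=\int \exp\left(b\,x\cdot s-\tfrac12b^2|s|^2\right)dP(s)\ \le\ e^{|x|^2/2}. \tag{1.1}$$

This function is convex and nonconstant, and it extends to an entire function on $\mathbb C^n$. The optimum criteria are the sets $\{\ell_b\ge\beta\}$.

Following Ref. 1, we call $P$ *$k$-equivalent at gain $b$* if, for all $x,y$ outside some null set,

$$\ell_1(x)\ge\ell_1(y)\iff \ell_b(x)\ge\ell_b(y). \tag{1.2}$$

For every false alarm probability $k$, one criterion is then optimum at both energies.

One further quadric is easily obtained. Let the first coordinate of $s$ be a nonzero constant, and let the second be normal with mean zero and variance $1/b$. Then $\ln\ell_b=b\ln\ell_1+\text{const}$, and the boundaries are parabolas. The substantial question is whether the boundaries are restricted at all.

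### 1.3 Theoretical Results

The ensembles constructed below obey the *square law*

$$\ell_b(x)=\frac{\ell_1(x)^2}{1+\sigma_N^2}, \tag{1.3}$$

where $\sigma_N^2$ is the variance of $\ell_1$ with noise alone. This law implies (1.2).

Theorem 1 shows that any finite ensemble of nonzero signals can be made to obey (1.3), at all large gains, by adding very improbable signals. Theorem 2 reaches every gain $b>2$ when the signals have equal and sufficiently large energy. Theorem 3 shows that, for equally likely orthogonal signals, the exponent in Theorem 1 cannot be improved by more than a factor $3/2$ by any method. Theorem 4 gives, for every $b>2$ and $n\ge2$, an example with no algebraic boundary.

All these ensembles have tails at least as light as a Gaussian, but their energy is unbounded. Theorem 5 shows that this is unavoidable. For bounded energy, a single gain $b\neq1$ already forces planes, cylinders or spheres.

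## 2. MATHEMATICAL THEORY

### 2.1 Introduction

We first remove the null set from the definition. The square law is then written as a quadratic equation for a measure, and this equation is solved in two ways. Bounded ensembles are treated last.

**Lemma 1:** $P$ is $k$-equivalent at gain $b$ if and only if $\ell_b=\varphi(\ell_1)$ everywhere, with $\varphi$ strictly increasing on the range of $\ell_1$.

**Proof:** Sufficiency is clear. Suppose (1.2) holds outside a null set. By continuity, $\ell_1(x)<\ell_1(y)$ implies $\ell_b(x)\le\ell_b(y)$ for all $x,y$. A nonconstant analytic convex function has no local maximum, so every $y$ is a limit of points at which $\ell_1$ exceeds $\ell_1(y)$. Hence $\ell_1(x)\le\ell_1(y)$ implies $\ell_b(x)\le\ell_b(y)$. The reverse implication follows in the same way. ∎

### 2.2 An Equation for the Square Law

For positive measures $\mu,\nu$, let $B(\mu,\nu)$ be the image of $e^{s\cdot t}\,d\mu(s)\,d\nu(t)$ under the map $(s,t)\mapsto(s+t)/b$. This operation is symmetric and bilinear, and it preserves increasing limits.

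**Lemma 2:** If a finite nonzero measure satisfies

$$\mu=B(\mu,\mu), \tag{2.1}$$

then $P=\mu/\mu(\mathbb R^n)$ obeys (1.3).

**Proof:** Write $L_b$ for the integral in (1.1) with $\mu$ in place of $P$. By (2.1),

$$L_b(x)=\iint\exp\left(x\cdot(s+t)-\tfrac12|s+t|^2+s\cdot t\right)d\mu(s)\,d\mu(t)=L_1(x)^2 .$$

So $\ell_b$ is a constant multiple of $\ell_1^2$. Both likelihood ratios have mean one with noise alone, and this determines the constant. ∎

After multiplication by a Gaussian factor, (2.1) is the fixed point equation of Dyson's hierarchical model (Refs. 7, 10). Non-Gaussian fixed points were constructed by Bleher and Sinai for $b$ slightly above $2^{3/4}$, and by Koch and Wittwer for $b=2^{5/6}$ (Refs. 8, 9). Through Lemma 2, such fixed points supply particular examples at those gains. We work instead with $b>2$, where solutions can be placed near a prescribed ensemble.

**Lemma 3:** Let $\|\rho\|$ denote the supremum of $\int\omega\,d\rho$ over a given family of positive continuous functions $\omega$. Let $\alpha,\chi$ be positive measures with $B(\alpha,\alpha)=\alpha+\chi$. Suppose that, for all positive $\rho$,

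$$\|B(\rho,\rho)\|\le\|\rho\|^2,\qquad \|B(\alpha,\rho)\|\le\tfrac18\|\rho\|,\qquad \|\chi\|\le\tfrac18 . \tag{2.2}$$

Then $\alpha+\rho$ solves (2.1) for some positive $\rho$ with $\|\rho\|\le2\|\chi\|$. If $\alpha$ is carried by a countable set, so is $\rho$.

**Proof:** Put $\rho_0=0$ and $\rho_{i+1}=\chi+2B(\alpha,\rho_i)+B(\rho_i,\rho_i)$. The sequence increases. If $\|\rho_i\|\le2\|\chi\|$, then

$$\|\rho_{i+1}\|\le\|\chi\|\left(1+\tfrac12+4\|\chi\|\right)\le2\|\chi\|.$$

By monotone convergence the limit has the stated properties. ∎

### 2.3 Completion of a Finite Ensemble

**2.3.1 Definitions.** Let $P_0$ give positive probabilities $p(s)$ to a set $S$ of $M$ nonzero signals. A *completion of $P_0$ at gain $b$, of size $\varepsilon$*, is an ensemble

$$P=(1-\varepsilon)P_0+\varepsilon P_1$$

that obeys (1.3), where $P_1$ is a probability measure on a countable set and $\int e^{|s|^2/2}dP_1<\infty$.

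For $b>2$ put

$$r=\frac b2,\qquad \theta=\frac{r^2}{2r^2-1}.$$

Then $\frac12<\theta<1$ and $2\theta-1=\theta/r^2$. Let $m>0$ be small enough that $W_s=m\,p(s)e^{\theta|s|^2}\le1$ for all $s\in S$.

The *points of level $j$* are the points $x=r^js$, for $s\in S$ and $j=0,1,2,\dots$. In both theorems below they are all distinct. Let $\alpha$ give $x=r^js$ the mass

$$w(x)=W(x)e^{-\theta|x|^2},\qquad W(x)=W_s^{\,2^{-j}}\le1. \tag{2.3}$$

The part of $\alpha$ at level zero is $mP_0$, and $\int e^{|x|^2/2}d\alpha<\infty$.

These masses are chosen so that each level reproduces the one below it. If $x$ has level $j\ge1$, the pair $(x,x)$ contributes to $B(\alpha,\alpha)$ the mass $e^{|x|^2}w(x)^2=w(x/r)$ at the point $x/r$. Thus

$$B(\alpha,\alpha)=\alpha+\chi,$$

where $\chi$ comes from the pairs of distinct points and from the pairs $(s,s)$ at level zero. It remains to verify (2.2).

**2.3.2 Theorems on Completion.**

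**Theorem 1:** Let $D$ be the least squared distance between distinct points of $S\cup\{0\}$, and let

$$H=1+\max_{s\in S}\left(|s|^2+\ln\frac1{p(s)}\right).$$

If $b^2D\ge400H$, then $P_0$ has a completion at gain $b$ of size

$$\varepsilon\le5\exp\left(3H-b^2D/12\right).$$

**Proof:** Put $T=r^2D\ge100H$ and $m=e^{-T/3}$. Since $D<H$, we have $r^2\ge100$. Also

$$M\le e^{H-1},\qquad W_s\le me^H<1,\qquad r^{2j}D\ge jT.$$

Use the norm $\|\rho\|=\int e^{|t|^2}d\rho$, so that

$$\|B(\mu,\nu)\|=\iint\exp\left(s\cdot t+|s+t|^2/b^2\right)d\mu(s)\,d\nu(t).$$

We have $s\cdot t\le\frac13|s|^2+\frac34|t|^2$ and $|s+t|^2/b^2\le(|s|^2+|t|^2)/200$. The exponent is therefore at most $\frac38|s|^2+|t|^2$. This gives the first inequality of (2.2). It gives the second as well, because

$$\sum_xw(x)e^{3|x|^2/8}\le me^H+M\sum_{j\ge1}e^{-jT/8}<\tfrac18 .$$

Now consider $\chi$. The pairs lying wholly in level zero contribute at most $m^2e^{2H}$ to its norm.

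Let $x\ne y$ be a pair whose higher level is $j\ge1$. There are at most $(2j+1)M^2$ such ordered pairs. If the two levels agree, then $|x-y|\ge r^j\sqrt D$. Otherwise

$$|x-y|\ge r^j\sqrt D-r^{j-1}\sqrt H\ge0.9\,r^j\sqrt D .$$

In either case $|x+y|^2/b^2\le r^{2j}H/r^2\le r^{2j}D/100$. Since $\theta>\frac12$, the pair contributes at most

$$W(x)W(y)\exp\left(-\tfrac12|x-y|^2+|x+y|^2/b^2\right)\le W(x)W(y)\,m^j .$$

When $j=1$ we also have $W(x)W(y)\le me^H$. Summing over $j$ gives

$$\|\chi\|\le m^2e^{2H}+3M^2m^2e^H+6M^2m^2\le2m^2e^{3H}<\tfrac18 .$$

Lemma 3 now gives a solution $\alpha+\rho$ of (2.1) in which $\rho$ has mass at most $4m^2e^{3H}$. Level one of $\alpha$ has mass at most $M(me^H)^{1/2}e^{-T/2}=Me^{H/2}m^2$. The higher levels together have mass at most $Mm^2$.

Hence $\alpha+\rho$ is $mP_0$ plus a positive measure of mass at most $5m^2e^{3H}$. Normalizing and applying Lemma 2 gives a completion with $\varepsilon\le5me^{3H}$. ∎

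The hypothesis does not involve the dimension. For $M$ equally likely orthogonal signals with $2E/N_0\ge1+\ln M$, it holds whenever $b^2\ge800$.

**Corollary:** (a) Every ensemble is a weak limit of ensembles, each of which is $k$-equivalent at some gain greater than one.

(b) Let $K$ be a compact convex set with nonempty interior. Then $K$ is a Hausdorff limit of regions $\{\ell_1\le\beta\}$ belonging to such ensembles.

**Proof:** Finite ensembles of nonzero signals are weakly dense. Letting $b\to\infty$ in Theorem 1 therefore proves (a).

For (b), we may take $K$ to be a polytope $\{\max_{i\le M}(u_i\cdot x-c_i)\le0\}$ with distinct unit vectors $u_i$. Give the signal $\lambda u_i$ a probability proportional to $\exp(\lambda^2/2-\lambda c_i)$. Then $\ell_1$ is proportional to

$$\sum_i\exp\big(\lambda(u_i\cdot x-c_i)\big).$$

The set where this sum is at most one lies in $K$ and contains $\{\max_i(u_i\cdot x-c_i)\le-\lambda^{-1}\ln M\}$. It therefore tends to $K$ as $\lambda\to\infty$.

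Fix a large $\lambda$ and let $b\to\infty$ in Theorem 1. By (1.1), the functions $\ell_1$ of the completions converge locally uniformly to that of the finite ensemble. For convex functions, this implies Hausdorff convergence of a bounded sublevel set at any level above the minimum. ∎

For signals of equal energy, a finer choice of norm removes the need for a large gain.

**Theorem 2:** Fix $b>2$, and fix distinct unit vectors $u_1,\dots,u_M$ with positive probabilities. There is a $c>0$ such that, for all sufficiently large $d$, the ensemble of signals $\sqrt d\,u_i$ has a completion at gain $b$ of size at most $e^{-cd}$.

**Proof:** Take $m=e^{-\theta r^2d}$. With $L=\theta(r^2-1)$, we have $W_s\le e^{-Ld}$. Define the convex function

$$\psi(j)=\theta r^{2j}+2^{-j}L-\theta r^2 .$$

It satisfies $\psi(0)=0$, $\psi(1)=L/2$ and $\psi(-1)=\theta(r-1/r)^2$. So $\psi$ is positive at every nonzero integer, and $\psi(j)\ge jL/2$ for $j\ge1$. Since $2^{-i}\psi(-i)\to L$, the number $c_*=\inf_{i\ge1}2^{-i}\psi(-i)$ is positive.

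For integers $i\ge0$ put

$$\theta_i=\theta\left(1-(2r^2)^{-i}\right),\qquad \omega_i(t)=m^{-2^{-i}}e^{\theta_i|t|^2}.$$

For $i\ge1$ we have $2\theta_i=1+\theta_{i-1}/r^2$. Together with $|s+t|^2\le2|s|^2+2|t|^2$, this gives

$$\omega_{i-1}\!\left(\frac{s+t}b\right)e^{s\cdot t}\le\omega_i(s)\,\omega_i(t)\,e^{-|s-t|^2/2}. \tag{2.4}$$

If $x$ has level $j$, substitution in (2.3) gives

$$w(x)\,\omega_i(x)\le\exp\left(-2^{-i}\psi(j-i)\,d\right)\le1. \tag{2.5}$$

Distinct points of $\alpha$ satisfy $|x-y|^2\ge\tau(|x|^2+|y|^2)$, for some $\tau>0$ independent of $d$. Choose a positive $\delta\le\min(\tau/2,c_*)$ so small that the quadratic form

$$-\tfrac12|x-t|^2+\delta\left(|x+t|^2/b^2-|t|^2\right) \tag{2.6}$$

is negative definite. This is possible because $b>2$ makes the second term negative when $x=t\ne0$. The form is then at most $-c_1|x|^2$ for some $c_1>0$.

Use the norm $\|\rho\|=\sup_{i\ge0}\int\omega_i(t)e^{\delta|t|^2}d\rho$. By (2.4),

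$$\|B(\mu,\nu)\|\le\sup_{i\ge1}\iint\omega_i(s)\omega_i(t)\exp\left(-\tfrac12|s-t|^2+\delta|s+t|^2/b^2\right)d\mu\,d\nu .$$

The first inequality of (2.2) follows at once. By (2.5) and (2.6),

$$\|B(\alpha,\rho)\|\le\|\rho\|\sum_xe^{-c_1|x|^2}.$$

Treating the distinct pairs and the pairs $(s,s)$ separately, and using (2.5), we also obtain

$$\|\chi\|\le\Big(\sum_xe^{-\tau|x|^2/4}\Big)^2+Me^{-c_*d}.$$

Both sums over $x$ are exponentially small in $d$, so Lemma 3 applies when $d$ is large.

Since $\omega_0=1/m$, the mass of $\rho$ is at most $2m\|\chi\|$. Since $\theta_1=\frac12$, the integral $\int e^{|t|^2/2}d\rho$ is finite. By (2.5) with $i=0$, the levels $j\ge1$ of $\alpha$ have total mass at most $mM\sum_{j\ge1}e^{-jLd/2}$. After division by $m$, both masses are exponentially small in $d$. Lemma 2 finishes the proof. ∎

### 2.4 The Least Probability Which Must Be Added

The lower bound in the next theorem allows arbitrary added signals and does not assume the square law.

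**Theorem 3:** Let $P_0$ consist of $M\ge2$ equally likely orthogonal signals with $|s_i|^2=d$. Let $\varepsilon(b)$ be the infimum of those $\varepsilon$ for which some ensemble $(1-\varepsilon)P_0+\varepsilon P_1$ is $k$-equivalent at gain $b$. There is a constant $C=C(M,d)$ such that, for all large $b$,

$$\exp\left(-b^2d/8-Cb\right)\le\varepsilon(b)\le C\exp\left(-b^2d/12\right).$$

**Proof:** The upper bound is Theorem 1 with $D=d$.

For the lower bound we find two inputs that $P_0$ ranks in opposite orders at the two energies. Put

$$\eta=e^{-bd/2},\qquad y=\tfrac12b\,s_1,\qquad x=y-\frac\eta d\,s_1+\frac{\ln3}d\,s_2 .$$

Let $\ell^0$ denote the likelihood ratios of $P_0$. For large $b$,

$$\ell^0_1(x)-\ell^0_1(y)=\frac{e^{-d/2}}M\left(2-\frac{1-e^{-\eta}}\eta\right)\ge\frac\eta M,$$

$$\ell^0_b(y)-\ell^0_b(x)=\frac1M\left(1-e^{-b\eta}-(3^b-1)e^{-b^2d/2}\right)\ge\frac\eta M .$$

Both $|x|^2$ and $|y|^2$ are at most $b^2d/4+2/d$. By (1.1), the likelihood ratios of $P_1$ at these points lie between $0$ and $J=\exp(b^2d/8+1/d)$.

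If $\varepsilon J<(1-\varepsilon)\eta/M$, the mixture also ranks $x$ and $y$ in opposite orders, contrary to Lemma 1. Hence $\varepsilon(b)\ge\eta/(2MJ)$. ∎

### 2.5 An Ensemble with No Algebraic Boundary

**Theorem 4:** For every $b>2$ and $n\ge2$, there is an ensemble obeying (1.3) such that no boundary $\{\ell_1=\beta\}$, $0<\beta<\infty$, lies in an algebraic hypersurface. Its sample values are independent, with a common density bounded by a multiple of $e^{-s^2/2}$.

**Proof:** We begin in one dimension, with $d\mu=c\,V(s)e^{-\theta s^2}ds$ and $0\le V\le1$. Substitute $s=ru+z$ and $t=ru-z$ in $B(\mu,\mu)$. Then

$$st-\theta(s^2+t^2)=-\theta u^2-(2\theta+1)z^2 .$$

With $c=b^{-1}\sqrt{(2\theta+1)/\pi}$, Eq. (2.1) becomes

$$V(u)=\mathbb E\left[V(ru+Z)\,V(ru-Z)\right], \tag{2.7}$$

where $Z$ is normal with mean zero and variance $1/(4\theta+2)$.

Let $V_0$ be the indicator of $[0,\infty)$, and obtain $V_{i+1}$ by putting $V_i$ in the right side of (2.7). Since $V_1\le V_0$, the sequence decreases to a solution $V$.

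To see that $V$ is not zero, we use the tree representation familiar from smoothing transformations (Ref. 11). Attach an independent copy of $Z$ to each node of a binary tree, and give it opposite signs on the two branches leaving that node. By induction, $V_i(u)$ is the probability that

$$u+\sum_{j=1}^i\pm\, r^{-j}Z_j\ge0$$

along all $2^i$ paths, where $Z_j$ belongs to the $j$th node of the path. The largest $|Z|$ in the $j$th generation has mean $O(\sqrt j)$. Since $r>1$, the sum $Y=\sum_jr^{-j}\max|Z_j|$ is finite almost surely. Hence $V(u)\ge\operatorname{Prob}(Y\le u)$, which tends to one as $u\to\infty$.

Let $f$ be the likelihood ratio, at gain one, of the resulting ensemble. Its signals are positive, so $f'>0$ and $f(-\infty)=0$. Restricting (1.1) to $s\in[x/4,\,x/4+1]$ shows that $\ln f(x)\ge x^2/8$ for large positive $x$.

Now take $n$ independent sample values with this law. Then $\ell_1(x)=\prod_if(x_i)$, and (1.3) holds.

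Suppose a nonzero polynomial vanishes on $\{\ell_1=\beta\}$. Fix $x_3,\dots,x_n$ so that it remains nonzero as a polynomial in $x_1,x_2$. The section of the boundary is the graph of a real analytic function $A$ satisfying

$$f(x_1)\,f(A(x_1))=\beta'>0,$$

and $A$ is algebraic. The identity continues analytically along every path that avoids a certain finite set. So $f$ has only finitely many complex zeros.

Since $|f(z)|\le e^{|z|^2/2}$, Hadamard's theorem shows that $f$ is a polynomial times the exponential of a polynomial of degree at most two. The growth of $f$ at $+\infty$ then forces $|f(x)|\to\infty$ as $x\to-\infty$. This contradicts $f(-\infty)=0$. ∎

### 2.6 Ensembles of Bounded Energy

**Theorem 5:** Let $P$ have bounded support and be $k$-equivalent at some gain $b\ne1$. Then either the support lies on a line through the origin, or $P$ is invariant under all orthogonal transformations of the subspace spanned by its support.

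The proof uses the theory of entire functions and is deferred to Appendix A. In the first case each boundary consists of one or two parallel planes. In the second it is a round cylinder or a sphere, and $P$ is $k$-equivalent at every gain.

Three of the remaining ensembles of Ref. 1 are bounded and fall under neither case when $M\ge2$. They are the incoherent train of $M$ pulses, and the $M$ orthogonal signals with known or with unknown phase. None of them is $k$-equivalent at any gain other than one.

### 2.7 Conclusions

The prediction of Peterson and Birdsall is correct for all ensembles of bounded energy, even when only two energies are compared. The shape of the boundary, however, is not by itself an obstruction. Once rare strong signals are allowed and the gain may be chosen, the common boundaries come arbitrarily close to the surface of every convex body.

Three questions are left open: whether completions exist for $1<b\le2$, whether any comparable construction works for three energies, and where the true exponent in Theorem 3 lies between $1/12$ and $1/8$.

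## APPENDIX A

Theorem 5 is proved here. Write $\mathcal M(R,F)$ for the maximum of $|F|$ on $|z|=R$. We use three classical facts about entire functions of one variable.

**(I)** A nonconstant entire function of order less than $\frac12$ is unbounded on every unbounded connected set (Wiman; see Ref. 12).

**(II)** An entire function with $\ln\mathcal M(R,F)=o(R)$ that is bounded on a line is constant (Phragmén and Lindelöf; see Ref. 12).

**(III)** There is an absolute constant $c_0>0$ such that, for entire $F$ and $h$ with $h(0)=0$,

$$\mathcal M(R,F\circ h)\ge\mathcal M\big(c_0\,\mathcal M(R/2,h),\,F\big)$$

(Pólya, Ref. 13).

The following lemma belongs to the theory of common right factors (Eremenko and Rubel, Ref. 14). We include a proof of the form needed.

**Lemma 4:** Let $f,g$ be entire on $\mathbb C^n$, with $f$ nonconstant and $df\wedge dg\equiv0$. Then $f=F\circ h$ and $g=G\circ h$, where $h$ is entire on $\mathbb C^n$ and $F,G$ are entire on $\mathbb C$.

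**Proof:** Let $X$ be the set of irreducible germs of analytic curves at points of $\mathbb C^2$. With Puiseux parameters as charts, each component of $X$ is a Riemann surface. The two coordinates of the base point are holomorphic functions on it.

Fix $z_0$, and a complex line through $z_0$ on which $f$ is not constant. The map $(f,g)$ sends the germ of this line onto an irreducible curve germ $C(z_0)$, with a local equation $\Phi=0$. Choose a nearby point of the line at which $f$ has nonzero derivative along the line. Near that point $g$ is a function of $f$, and $f$ takes all neighboring values on the line itself. So $\Phi(f,g)=0$ near that point, and hence throughout a ball about $z_0$. In particular, $C(z_0)$ does not depend on the line.

Let $\pi$ be an injective Puiseux parametrization of $C(z_0)$. The function $\pi^{-1}\circ(f,g)$ is continuous near $z_0$ and holomorphic outside a proper analytic set. It is therefore holomorphic. Thus $z\mapsto C(z)$ is a holomorphic map of $\mathbb C^n$ into one component of $X$.

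Lift this map to the universal covering surface of the component, and call the lift $h$. The two coordinates lift to functions $F$ and $G$. The covering surface is not the sphere, because $F$ is nonconstant. It is not the disk, by Liouville's theorem. Hence it is $\mathbb C$. ∎

**Proof of Theorem 5:** By rescaling we may assume $b>1$. The likelihood ratios depend only on the projection of $x$ onto the span of the support. We may therefore assume that the support spans $\mathbb R^n$, with $n\ge2$, and we must prove spherical symmetry.

Put $f=\ell_1$ and $g=\ell_b=\varphi(f)$. Both functions are $O(e^{C|z|})$ on $\mathbb C^n$ and bounded on $i\mathbb R^n$. The Hessian of $f$ is positive definite on $\mathbb R^n$.

At real points where $\nabla f\ne0$, the two gradients are parallel. Hence $df\wedge dg\equiv0$, and Lemma 4 gives $f=F(h)$ and $g=G(h)$. Normalize so that $h(0)=0$. We have

$$\operatorname{Hess}f=F''(h)\,\nabla h\,\nabla h^{T}+F'(h)\operatorname{Hess}h. \tag{A.1}$$

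*Case 1: $h$ is a polynomial, of degree $q$.*

Choose a real $u$ such that $h(zu)$ has degree $q$ in $z$. By (III), $F$ has order at most $1/q$. It is bounded on the unbounded curve $h(i\mathbb Ru)$, so (I) gives $q\le2$. The Hessian of $f$ has rank at least two, so (A.1) gives $q=2$.

Now let $u\neq0$ be any real vector. If $h(zu)$ had degree less than two, then $f(zu)$ would have order at most $\frac12$, and would be constant by (II). This contradicts strict convexity. So $h(zu)$ is quadratic, and $f(zu)$ is invariant under $z\mapsto2z_0-z$ for some complex $z_0$.

If $u\cdot s\le0$ throughout the support, then $f(zu)$ is bounded on $\operatorname{Re}z\ge\operatorname{Re}z_0$. By the symmetry it is bounded everywhere, which is again impossible. Hence $f$ tends to infinity along every real ray, and it has a minimum point $x_0$.

At $x_0$ we have $F'(h)\nabla h=0$. By (A.1) and the rank of the Hessian, $F'(h)\ne0$ there. So $\nabla h(x_0)=0$, and $\operatorname{Hess}h$ is a multiple of $Q=\operatorname{Hess}f(x_0)$. Thus $f(x_0+x)$ and $g(x_0+x)$ depend only on $x\cdot Qx$.

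By uniqueness of Laplace transforms, the two measures

$$\exp\left(a\,x_0\cdot s-\tfrac12a^2|s|^2\right)dP(s),\qquad a=1,\ b,$$

are invariant under every linear map preserving $s\cdot Q^{-1}s$. Their common support is therefore invariant, and so is the ratio of their densities on that support. It follows that

$$(b-1)\,x_0\cdot s-\tfrac12(b^2-1)|s|^2$$

is constant on the orbit of any nonzero signal in the support. That orbit is an ellipsoid centered at the origin.

Comparing $s$ with $-s$ gives $x_0=0$. The ellipsoid is then a sphere, so $Q$ is a multiple of the identity and $P$ is spherically symmetric.

*Case 2: $h$ is not a polynomial.* We derive a contradiction in three steps.

**1) The function $\varphi$ is algebraic.** Choose a real $u$ outside the zero sets of the infinitely many nonzero homogeneous parts of $h$. Then $h_u(z)=h(zu)$ is transcendental, and (III) shows that $F$ has order zero. By (I), $h_u$ is bounded on the imaginary axis. By (II), there is a $c>0$ such that $\mathcal M(R/2,h_u)\ge e^{cR}$ along some sequence $R\to\infty$.

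Along this sequence (III) gives $\mathcal M(c_0e^{cR},F)=O(e^{CR})$. By Cauchy's estimates $F$ is a polynomial, and the same argument applies to $G$. So $f$ and $g$ are algebraically dependent.

The function $\varphi$ is continuous for large arguments, as is seen along a ray on which $f$ increases to infinity. It is therefore given at infinity by a convergent Puiseux series. For some real $\kappa$ and some $c,\delta>0$,

$$\varphi(y)=c\,y^\kappa\left(1+O(y^{-\delta})\right),\qquad \frac{y\varphi'(y)}{\varphi(y)}\to\kappa,\qquad \frac{y^2\varphi''(y)}{\varphi(y)}=O(1). \tag{A.2}$$

**2) A signal of greatest energy is an isolated atom.** Let $v$ be a point of the support with greatest length, and put $\gamma(s)=|v|^2-v\cdot s$. On the support, $\gamma\ge0$, with equality only at $v$. For $a=1,b$ define

$$d\nu_a=e^{-a^2|s|^2/2}dP,\qquad U_a(t)=\int e^{-t\gamma}d\nu_a .$$

Then

$$f(tv)=e^{t|v|^2}U_1(t),\qquad g(tv)=e^{bt|v|^2}U_b(bt).$$

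Since $v$ is in the support, $\ln U_a(t)=o(t)$ as $t\to\infty$. Hence $\kappa=b$, and for some $\delta'>0$,

$$U_b(bt)=c\,U_1(t)^b\left(1+O(e^{-\delta't})\right). \tag{A.3}$$

The ratio $U_b/U_1$ lies between positive constants. So $\Lambda=\ln U_1$ satisfies $|\Lambda(bt)-b\Lambda(t)|\le C$ for large $t$. Since $b^{-j}\Lambda(b^jt)\to0$, a telescoping sum gives $|\Lambda(t)|\le C/(b-1)$. Letting $t\to\infty$ shows that $P(\{v\})>0$.

Write $U_a(t)=\nu_a(\{v\})\,(1+m_a(t))$, where $m_a$ decreases to zero. Letting $t\to\infty$ in (A.3) identifies the constant, and we obtain

$$1+m_b(bt)=(1+m_1(t))^b\left(1+O(e^{-\delta't})\right).$$

The inequality $|v|^2-|s|^2\le2\gamma(s)$ gives

$$m_b(bt)\le m_1(bt-b^2+1)\le m_1(t)\qquad(t\ge b+1).$$

Therefore $b\,m_1(t)\le m_1(t)+O(e^{-\delta't})$, that is,

$$m_1(t)=O(e^{-\delta't}). \tag{A.4}$$

**3) The transverse derivatives are incompatible.** Let $\xi$ be a unit vector orthogonal to $v$, and put

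$$A_a(t)=\int(\xi\cdot s)^2e^{-t\gamma}d\nu_a .$$

This is positive because the support spans $\mathbb R^n$. For both $a=1$ and $a=b$,

$$-t^{-1}\ln A_a(t)\to\gamma_*,$$

where $\gamma_*<\infty$ is the essential infimum of $\gamma$ with respect to $(\xi\cdot s)^2dP$. Since $A_1=O(m_1)$, Eq. (A.4) gives $\gamma_*>0$.

The atom at $v$ contributes nothing to $\partial_\xi f$. At the point $tv$, the Cauchy–Schwarz inequality therefore gives

$$(\partial_\xi f)^2\le m_1(t)\,f\,\partial_\xi^2f .$$

Insert this bound and (A.2) in the identity $\partial_\xi^2g=\varphi'(f)\,\partial_\xi^2f+\varphi''(f)\,(\partial_\xi f)^2$. The result is $\partial_\xi^2g/g=(b+o(1))\,\partial_\xi^2f/f$, or

$$\frac{b^2A_b(bt)}{U_b(bt)}=(b+o(1))\,\frac{A_1(t)}{U_1(t)} .$$

Comparing exponential rates gives $b\gamma_*=\gamma_*$. This is impossible, since $b>1$ and $\gamma_*>0$. Case 2 is excluded, and the theorem is proved. ∎

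## BIBLIOGRAPHY

**On Uniformly Best Tests**

1. Peterson, W. W., and Birdsall, T. G., *The Theory of Signal Detectability*, Parts I and II, Technical Report 13, Electronic Defense Group, University of Michigan, 1953.

   Appendix C defines $k$-equivalence and makes the prediction studied here.

2. Karlin, S., and Rubin, H., "The Theory of Decision Procedures for Distributions with Monotone Likelihood Ratio," *Ann. Math. Statist.*, Vol. 27, p. 272, 1956.

3. Scharf, L. L., and Friedlander, B., "Matched Subspace Detectors," *IEEE Trans. Signal Processing*, Vol. 42, p. 2146, 1994.

4. Gezici, S., Sahinoglu, Z., and Poor, H. V., "On the Optimality of Equal Gain Combining for Energy Detection of Unknown Signals," *IEEE Communications Letters*, 2006.

**On Level Surfaces of Heat Flow**

5. Magnanini, R., and Sakaguchi, S., "Matzoh Ball Soup: Heat Conductors with a Stationary Isothermic Surface," *Ann. of Math.*, Vol. 156, p. 931, 2002.

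6. Kawakami, T., and Sakaguchi, S., "When Does the Heat Equation Have a Solution with a Sequence of Similar Level Sets?" arXiv:1403.6203, 2014.

   This is the nearest analogue of Theorem 5 known to us. It treats compactly supported data and uses one surface at infinitely many times. Theorem 5 uses all surfaces at two energies.

**On the Fixed Point Equation**

7. Dyson, F. J., "Existence of a Phase-Transition in a One-Dimensional Ising Ferromagnet," *Comm. Math. Phys.*, Vol. 12, p. 91, 1969.

8. Bleher, P. M., and Sinai, Ya. G., "Critical Indices for Dyson's Asymptotically-Hierarchical Models," *Comm. Math. Phys.*, Vol. 45, p. 247, 1975.

9. Koch, H., and Wittwer, P., "A Non-Gaussian Renormalization Group Fixed Point for Hierarchical Scalar Lattice Field Theories," *Comm. Math. Phys.*, Vol. 106, p. 495, 1986.

10. Meurice, Y., "Nonlinear Aspects of the Renormalization Group Flows of Dyson's Hierarchical Model," arXiv:hep-th/0701191, 2007.

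    The parameter $c$ of this review equals $4/b^2$. No result of Refs. 7–10 is used in our proofs.

11. Durrett, R., and Liggett, T. M., "Fixed Points of the Smoothing Transformation," *Z. Wahrsch. Verw. Gebiete*, Vol. 64, p. 275, 1983.

**On Entire Functions**

12. Boas, R. P., *Entire Functions*, Academic Press, New York, 1954.

13. Pólya, G., "On an Integral Function of an Integral Function," *J. London Math. Soc.*, Vol. 1, p. 12, 1926.

14. Eremenko, A., and Rubel, L. A., "The Arithmetic of Entire Functions under Composition," *Advances in Math.*, Vol. 124, p. 334, 1996.

## LIST OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $b$ | The gain; the two energies are in the ratio $b^2$ |
| $B(\mu,\nu)$ | The bilinear operation of Section 2.2 |
| $d$ | The common value of $2E/N_0$ for signals of equal energy |
| $k$ | False alarm probability |
| $\ell_b$ | Likelihood ratio at gain $b$ |
| $r,\ \theta$ | The numbers $b/2$ and $r^2/(2r^2-1)$ |
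| $\beta$ | Operating level of a criterion |
| $\varepsilon$ | Total probability of the added signals |
| $\sigma_N^2$ | Variance of $\ell_1$ with noise alone |
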